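# LEAN: Learning Lipschitz Rewards from Dependent Contexts Without Assuming Relevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems that recommend, diagnose or monitor act on context vectors with many strongly dependent components. Tekin and van der Schaar showed that a contextual bandit escapes the curse of dimensionality if the reward of each action depends on a few relevant components. We show that this assumption can be dropped for a broad class of context laws. The rewards may be any functions that are Lipschitz in the maximum norm. Each of the $D$ components may be any Lipschitz function of one common Gaussian vector, so no independence or eigenvalue condition is imposed. For small fixed $\epsilon$, we prove that $(\log D)^{\Theta(1/\epsilon^2)}$ observed rewards are necessary and sufficient for long-run average regret $\epsilon$. If the law is known, or is an unknown Gaussian copula, sublinear regret is possible exactly when $\log\log D=o(\log T)$. The minimax regret is then $\Theta(T\sqrt{\log\log D/\log T})$ whenever $\log D\ge(\log T)^{1+b}$ for a fixed $b>0$. The main tool is a nonlinear counterpart of Sudakov's entropy bound, valid for every norm. For Gaussian copulas we also prove that an approximate relevance relation always exists, and we determine its size.

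## I. Introduction

A patient record, a user profile or a network trace can hold thousands of measurements, and these tend to move together. If a learner knows only that similar contexts give similar rewards, its worst-case regret is of order $T^{(D+1)/(D+2)}$, where $D$ is the number of context types [3], [4]. This guarantee is empty until $T$ is exponential in $D$.

Tekin and van der Schaar [1] proposed a way out. They assume a *relevance relation*, under which the reward of each action depends on at most $D_{\rm rel}$ unknown types. Their algorithm RELEAF has a regret exponent that depends only on $D_{\rm rel}$, and it pays to observe rewards only while exploring. The premise is that in many applications a few types carry most of the information.

We ask whether this premise has to be assumed. For independent types, Austin [7] proved that every Lipschitz function is close to a function of boundedly many types, and he asked what happens without independence. We find that dependence changes the answer in two ways. The number of relevant types can grow with $D$, and a small relevant set may not exist at all. Nevertheless, the number of observations needed stays polylogarithmic in $D$. Our contributions are the following.

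- We bound the metric entropy of any class of functions whose gradients lie, at each point, in a set of Gaussian width $w$. The bound is $(w/\epsilon)^{O(1/\epsilon^2)}$ in every dimension, and the set may change from point to point (Theorem 1).
- Under any Gaussian copula, every Lipschitz reward is $\epsilon$-close to a function of $(\epsilon^{-1}\log D)^{O(1/\epsilon^2)}$ types. The order of the exponent is optimal (Theorem 2).
- We derive regret bounds for the algorithm *LEarning with Approximating Nets* (LEAN), which assumes no relevance relation and observes rewards only while exploring (Theorems 3 and 4).
- We prove a lower bound that also covers active learners. It matches up to a constant when $\log D\ge(\log T)^{1+b}$, and up to $O(\sqrt{\log\log T})$ for all $D\ge T$ (Theorem 5).

Section II reviews earlier work and Section III defines the model. Section IV presents the algorithm and the results, and Section V concludes. The longer proofs are in the appendices.

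## II. Related Work

### A. Contextual bandits and variable selection

RELEAF was improved and extended to continuous actions in [2]. Variable selection for nonparametric bandits is studied in [5], and sparse nonparametric regression in [6]. These works assume low-dimensional structure in the unknown function. When an exact small relevance relation exists, [1] and [2] give faster rates than ours and allow arbitrary contexts. We remove the assumption on the rewards and restrict the context law instead. Lemma 1 shows that some such restriction is necessary.

### B. Junta theorems

Austin's theorem [7] is a Lipschitz version of Friedgut's junta theorem [8] and concerns product measures. Junta theorems give learning bounds logarithmic in the dimension on the discrete cube [9], [10]. Influence inequalities for certain non-product measures appear in [11]. In [12], [13], a norm on Gaussian space is approximated within a factor $1\pm\epsilon$ by a norm of boundedly many directions. Theorem 2 treats all Lipschitz functions under all correlations, with error measured against the spread of a single type.

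### C. Entropy of Lipschitz functions

The closest learning result is due to Bizeul and Klartag [14]. For the *Euclidean* norm and standard Gaussian inputs, they obtain entropy and sample complexity $D^{\Theta(1/\epsilon^2)}$. Sudakov's inequality [15] bounds the entropy of *linear* functions by their Gaussian width. Eldan [16] introduced the Gaussian width of the gradients as a complexity measure, in a study of mean-field approximation. We know of no earlier bound that is polynomial in this width for nonlinear functions. Table I compares the settings.

| | Relevance assumed | Contexts | Norm | Observations at fixed accuracy |
|---|---|---|---|---|
| [3], [4] | no | arbitrary | any | exponential in $D$ |
| [1], [2] | yes | arbitrary | Euclidean | polynomial in $D$ |
| from [7] | no | independent types | maximum | $O(\log D)$ |
| [14] | no | standard Gaussian | Euclidean | $D^{\Theta(1/\epsilon^2)}$ |
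| This paper | no | dependent types | maximum | $(\log D)^{\Theta(1/\epsilon^2)}$ |

*Table I. Comparison with earlier work.*

### D. Techniques

Learning from a net for a fixed law goes back to [17]. The online part of LEAN combines standard ideas from [18], [19]. The proof of Theorem 1 decodes one block at a time, as one decodes product codes [20]. The proof of Theorem 2 uses hypercontractivity as in [8], Maurey's sampling argument [21], and the optimality condition of experimental design [22]. Smoothing a bounded transform of a random polynomial, which we do in the lower bounds, is an idea from [14].

## III. Problem Formulation and Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the $L^2$ norm under the law in question, and $[t]=\min\{1,\max\{0,t\}\}$. The letters $g,\xi$ denote independent standard Gaussian vectors, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume $D,T\ge3$.

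Let $\mathrm{Lip}$ be the set of functions $\mathbb R^D\to[0,1]$ that are 1-Lipschitz for $\|\cdot\|_\infty$. Such a function defined on a subset of $\mathbb R^D$ extends to a member of $\mathrm{Lip}$, by McShane's extension followed by clipping. An *$\epsilon$-net* of a class is a subset that is within $L^2$ distance $\epsilon$ of every member.

We use three standard facts [15], [23]. Here $h_j$ is the Hermite component of $h$ of degree $j$.

- **(G1)** $\nabla h_j$ is the component of $\nabla h$ of degree $j-1$. Moreover $\mathbb E|\nabla h|^2=\sum_j j\|h_j\|_2^2$ and $\mathbb E|\nabla^2h|^2=\sum_j j(j-1)\|h_j\|_2^2$. The operator $U_\rho h(z)=\mathbb E h(\rho z+\sqrt{1-\rho^2}\,\xi)$ multiplies $h_j$ by $\rho^j$.
- **(G2)** A polynomial $P$ of degree at most $k$ satisfies $(\mathbb E|P(g)|^r)^{1/r}\le(r-1)^{k/2}\|P\|_2$ for $r\ge2$.
- **(G3)** The expected maximum of $K$ centered $\beta$-Lipschitz functions of $g$ is at most $\beta\sqrt{2\log K}$.

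### B. Problem formulation

The protocol is that of [1]. At time $t$ the learner sees $x_t\in[0,1]^D$ and selects one of $A$ actions, $\alpha_t$. The reward $r_t\in[0,1]$ has conditional mean $\mu(\alpha_t,x_t)$. The learner sets $o_t=1$ if it observes $r_t$, which costs $c_O\ge0$, and $o_t=0$ otherwise. Its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a\mu(a,x_t)-\mu(\alpha_t,x_t)+c_Oo_t\Big).$$

**Assumption (The Lipschitz Assumption).** There is $L\ge1$ such that $|\mu(a,x)-\mu(a,x')|\le L\|x-x'\|_\infty$ for all $a,x,x'$.

The assumptions of [1] imply this one, with their constant multiplied by $\sqrt{D_{\rm rel}}$. Here every type may affect every action.

**Assumption (The Latent Gaussian Assumption).** The context law $\nu$ is the law of $(\phi_1(g),\dots,\phi_D(g))$, where $g\in\mathbb R^N$, $N$ is arbitrary, and each $\phi_i$ is 1-Lipschitz for $|\cdot|$.

We call such a law *admissible*. If the $\phi_i$ are $\sigma$-Lipschitz with $\sigma>1$, our regret bounds hold with $\sigma L$ in place of $L$. Admissible laws include:

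- the outputs of Lipschitz generative networks with Gaussian input;
- all laws that are log-concave relative to the standard Gaussian, since these are 1-Lipschitz images of it [24];
- all *Gaussian copulas*, where $x_i=\Phi(Z_i)$ and $Z\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$, which may be singular.

We say that the arrivals are *$\kappa$-dominated* by $\nu$ if $\frac1T\sum_t\mathbb P(x_t\in B)\le\kappa\nu(B)$ for all Borel sets $B$. This places no condition on the order of the contexts or on their dependence over time. Independent draws from $\nu$ have $\kappa=1$.

## IV. Online Learning Without a Relevance Relation

### A. Learning with approximating nets

LEAN takes a finite set $\mathcal G$ of functions that approximates $\mathrm{Lip}$ in $L^2(\nu)$. Each choice of one $f_a\in\mathcal G$ per action defines a policy $x\mapsto\arg\max_af_a(x)$, with ties broken by a fixed rule. Let $\Pi$ be the set of these policies.

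> **LEAN** (input: $T$, $\mathcal G$). Set $q=T^{-1/6}$ and $\eta=T^{-1/3}$. At each time $t$:
>
> 1. Observe $x_t$. Draw $\pi_t\in\Pi$ with probability proportional to $\exp(-\eta\sum_{s<t}\hat\ell_s(\pi))$.
> 2. (**Explore**) With probability $q$, select $\alpha_t$ uniformly, observe $r_t$, and set $\hat\ell_t(\pi)=(A/q)(1-r_t)\mathbf 1\{\pi(x_t)=\alpha_t\}$.
> 3. (**Exploit**) Otherwise select $\alpha_t=\pi_t(x_t)$, observe nothing, and set $\hat\ell_t=0$.

The difficulty lies in showing that $\mathcal G$ can be small.

### B. Why are local averaging and type selection not enough?

Two independent uniform contexts are within distance $1/2$ in the maximum norm with probability $(3/4)^D$. A learner therefore sees no two similar contexts for an exponentially long time. The next lemma shows that the context law must be restricted, and that under our restriction it does not suffice to select a few types. Part (i) uses an example from [7].

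**Lemma 1.** *(i) If the contexts are i.i.d. uniform on $\{0,1\}^D$ and $T\le2^{D-1}$, every learner has $R(T)\ge T/4$ on some problem with $A=2$ and $L=1$.*

*(ii) There are admissible laws and functions $f\in\mathrm{Lip}$ whose $L^2$ distance from all functions of $o(\sqrt D)$ types stays bounded away from zero as $D\to\infty$.*

*Proof.* (i) Every function $\{0,1\}^D\to[0,1]$ is 1-Lipschitz. At each context, independently, give a random action reward 1 and the other reward 0. The current context is new with probability at least $1/2$, and it then costs $1/2$ in expectation.

(ii) Let $x_i=[g_0+g_i-\sqrt{2\log D}]/\sqrt2$ and $f(x)=\max_ix_i$. Since $\max_{1\le i\le D}g_i-\sqrt{2\log D}\to0$ in probability, $f\to[g_0]/\sqrt2$, which is not constant. But $\mathbb P(x_i\ne0)\le D^{-1/2}$, so a function of $o(\sqrt D)$ types is constant with probability $1-o(1)$. ∎

### C. Small nets and approximate relevance

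The following theorem is our main tool.

**Theorem 1.** *Let $w\ge1$. Let $\|\cdot\|_z$, $z\in\mathbb R^N$, be seminorms on $\mathbb R^N$, measurable in $z$, such that*
$$\|u\|_z\le|u|\quad\text{and}\quad\mathbb E\|\xi\|_z\le w\qquad\text{for all }u,z.$$
*Let $\mathcal H$ be a set of Lipschitz functions $h:\mathbb R^N\to[0,1]$, each satisfying $|\langle\nabla h(z),u\rangle|\le\|u\|_z$ for almost every $z$ and all $u$. For $0<\epsilon\le1/2$, under the standard Gaussian law, $\mathcal H$ has an $\epsilon$-net $\mathcal G$ with*
$$\log|\mathcal G|\le(w/\epsilon)^{C/\epsilon^2}.$$
*In particular, under every admissible law on $\mathbb R^D$, the class $\mathrm{Lip}$ has an $\epsilon$-net with*
$$\log|\mathcal G|\le(\epsilon^{-1}\log D)^{C/\epsilon^2}.\tag{1}$$

*Proof.* See Appendix A. ∎

The proof shows that $h$ can be recovered from the restriction of one polynomial of degree about $\epsilon^{-2}$ to a random subspace of dimension $O(w^2\epsilon^{-16})$. In this sense the problem has dimension of order $w^2$, which is $\log D$ for the maximum norm.

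**Remark 1.** Let $Z=Vg$ be a Gaussian vector in any normed space, scaled so that $\|Vu\|\le|u|$. Theorem 1 applies to all 1-Lipschitz functions of $Z$ with values in $[0,1]$, with $w=\max\{1,\mathbb E\|Z\|\}$. Sudakov's inequality gives entropy $O(w^2/\epsilon^2)$ for the linear 1-Lipschitz functions. Theorem 1 keeps the dependence on $w$ polynomial without linearity.

For Gaussian copulas, the premise of [1] holds approximately for every Lipschitz reward.

**Theorem 2.** *(i) Let $\nu$ be a Gaussian copula, $f\in\mathrm{Lip}$ and $0<\epsilon\le1/2$. There is a set $\mathcal R$ of at most*
$$J=\big\lceil60\,\epsilon^{-2}(\log D)^{4/\epsilon^2}\big\rceil$$
*types such that $\|f-\mathbb E[f\mid x_{\mathcal R}]\|_2\le\epsilon$.*

*(ii) If $(\log D)^{-1/4}\le\epsilon\le c$, there are a Gaussian copula and $f\in\mathrm{Lip}$ for which every set with this property has at least $(\log D)^{c/\epsilon^2}$ types.*

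*Proof.* See Appendix B for (i) and Appendix D for (ii). ∎

### D. Regret analysis of LEAN

Define
$$\delta_T=\sqrt{\frac{\log\log(DT)}{\log T}}.$$

**Theorem 3.** *Suppose that one of the following holds.*

*(a) The arrivals are $\kappa$-dominated by a known admissible law.*

*(b) The contexts are i.i.d. from an unknown Gaussian copula, and $\kappa=1$.*

*Then the learner can choose $\mathcal G$, in case (b) from the first $\lceil\sqrt T\rceil$ contexts, so that*
$$R(T)\le CL\sqrt{A\kappa}\;T\delta_T+C(A+c_O)T^{5/6}.$$

*Proof.* See Appendix C. ∎

In active learning the contexts are plentiful and the observed rewards are the scarce resource. The learner then needs no knowledge of the law.

**Theorem 4.** *For every $n\ge3$ there is a learner that observes at most $n$ rewards and, for i.i.d. contexts from any admissible law, satisfies*
$$\limsup_{T\to\infty}R(T)/T\le CL\sqrt A\,\delta_n+CAn^{-1/6}.$$

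*Proof.* See Appendix C. ∎

### E. A matching lower bound

**Theorem 5.** *Let $D\ge n\ge C$ and $A\ge2$. There is a Gaussian copula $\nu$ with the following property. For every $T$ and every learner that knows $\nu$ and observes at most $n$ rewards, some problem with $L=1$, $c_O=0$ and i.i.d. contexts from $\nu$ has*
$$R(T)\ge cT\min\left\{1,\sqrt{\frac{\log(2\log D/\log n)}{\log n}}\right\}.$$
*The choice $n=T$ covers all learners.*

*Proof.* See Appendix D. ∎

Fix $A\ge2$, $L$, $\kappa$ and $c_O$. Comparing the bounds gives three conclusions.

1. In either setting of Theorem 3, as $T\to\infty$, the minimax regret is $o(T)$ if and only if $\log\log D=o(\log T)$.
2. If $\log D\ge(\log T)^{1+b}$ for a fixed $b>0$, the minimax regret in these settings is
$$\Theta\Big(T\min\Big\{1,\sqrt{\log\log D/\log T}\Big\}\Big).$$
3. For $(\log D)^{-1/4}\le\epsilon\le c$, the number of observations needed for long-run average regret $\epsilon$ over all admissible laws is $(\log D)^{\Theta(1/\epsilon^2)}$.

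## V. Conclusion

For admissible context laws, Lipschitz continuity in the maximum norm already makes the number of required observations polylogarithmic in $D$. Under Gaussian copulas it also forces an approximate relevance relation.

Three questions are not settled here. A factor $\sqrt{\log\log T}$ separates our bounds when $D$ is polynomial in $T$. For a general unknown law, Theorem 4 controls the number of observed rewards but not the number of contexts. Finally, the results are statistical, and we make no claim about running time.

## References

[1] C. Tekin and M. van der Schaar, "RELEAF: An algorithm for learning and exploiting relevance," *IEEE J. Sel. Topics Signal Process.*, 2015.

[2] E. Turğay, C. Bulucu and C. Tekin, "Exploiting relevance for online decision-making in high-dimensions," arXiv:1907.00783.

[3] T. Lu, D. Pál and M. Pál, "Contextual multi-armed bandits," *AISTATS*, 2010.

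[4] A. Slivkins, "Contextual bandits with similarity information," *JMLR*, 2014.

[5] W. Li, N. Chen and L. J. Hong, "Dimension reduction in contextual online learning via nonparametric variable selection," arXiv:2009.08265.

[6] Y. Yang and S. T. Tokdar, "Minimax-optimal nonparametric regression in high dimensions," arXiv:1401.7278.

[7] T. Austin, "On the failure of concentration for the $\ell_\infty$-ball," arXiv:1309.3315.

[8] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, 1998.

[9] A. Eskenazis, P. Ivanisvili and L. Streck, "Low-degree learning and the metric entropy of polynomials," arXiv:2203.09659.

[10] G. Biau, "Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$," arXiv:2605.19648.

[11] D. Cordero-Erausquin and M. Ledoux, "Hypercontractive measures, Talagrand's inequality, and influences," *Lecture Notes in Math.* 2050, 2012.

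[12] A. De, S. Nadimpalli, R. O'Donnell and R. Servedio, "Sparsifying suprema of Gaussian processes," arXiv:2411.14664.

[13] S. Nadimpalli, "Optimal sparsification of Gaussian processes," arXiv:2606.19763.

[14] P. Bizeul and B. Klartag, "Entropy and learning of Lipschitz functions under log-concave measures," arXiv:2509.10355.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[16] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, 2018.

[17] G. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theoret. Comput. Sci.*, 1991.

[18] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[19] N. Cesa-Bianchi, G. Lugosi and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

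[20] P. Elias, "Error-free coding," *IRE Trans. Inf. Theory*, 1954.

[21] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[22] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[23] S. Janson, *Gaussian Hilbert Spaces*, Cambridge Univ. Press, 1997.

[24] L. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, 2000.

## Appendix A: Proof of Theorem 1

We write the Gaussian vector as a sum of many small independent blocks. Along one block, a smoothed version of $h$ is nearly affine, so it can be decoded from a few values. The next lemma shows that this decoding does not amplify errors already present in those values.

**Lemma 2.** *Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^N$ with $\mathbb E\|\xi\|_*\le w$, where $w\ge1$. Let $\mathcal C$ be the set of functions $y\mapsto b+\langle v,y\rangle$ with $b\in[0,1]$ and $|\langle v,u\rangle|\le\|u\|_*$ for all $u$. Let $F,F^*:\mathbb R^N\to[0,1]$ be measurable, and suppose that the orthogonal projection $\ell^*$ of $F^*$ onto the affine functions lies in $\mathcal C$. For independent standard Gaussian vectors $Y_1,\dots,Y_m$, let*
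$$\hat\ell=\arg\min_{\ell\in\mathcal C}\Big(\|\ell\|_2^2-\frac2m\sum_{a=1}^mF(Y_a)\ell(Y_a)\Big).\tag{2}$$
*Then*
$$\mathbb E\|[\hat\ell]-F^*\|_2^2\le\|F-F^*\|_2^2+\|F^*-\ell^*\|_2^2+12w/\sqrt m.$$

*Proof.* The set $\mathcal C$ is convex and compact, so $\hat\ell$ exists and is unique. Inner products of functions are taken in Gaussian $L^2$. Put
$$\Xi=\sup_{\ell\in\mathcal C}\Big|\frac1m\sum_aF(Y_a)\ell(Y_a)-\langle F,\ell\rangle\Big|.$$
The constant term of $\ell$ contributes at most $1/\sqrt m$ to $\mathbb E\Xi$. For the linear term we symmetrize with random signs $\varepsilon_a$ and apply the contraction principle [15], using $|F|\le1$. Its contribution is at most
$$2\,\mathbb E\Big\|\frac1m\sum_a\varepsilon_aF(Y_a)Y_a\Big\|_*\le2\,\mathbb E\Big\|\frac1m\sum_a\varepsilon_aY_a\Big\|_*\le\frac{2w}{\sqrt m}.$$
Thus $\mathbb E\Xi\le3w/\sqrt m$.

Let $d=\hat\ell-\ell^*$. First-order optimality in (2) gives
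$$\langle\hat\ell,d\rangle\le\frac1m\sum_aF(Y_a)d(Y_a)\le\langle F,d\rangle+2\Xi.$$
Since $d$ is affine, $\langle\ell^*,d\rangle=\langle F^*,d\rangle$. Subtracting gives $\|d\|_2^2\le\langle F-F^*,d\rangle+2\Xi$, and hence
$$\|d\|_2^2\le\|F-F^*\|_2^2+4\Xi.$$
Finally, $\|\hat\ell-F^*\|_2^2=\|d\|_2^2+\|F^*-\ell^*\|_2^2$, and clipping cannot increase the distance to $F^*$. ∎

Set
$$\rho=1-\epsilon^2,\qquad k=\lceil\epsilon^{-2}\rceil,\qquad M=\lceil\epsilon^{-4}\rceil,\qquad m=\lceil(12wM/\epsilon^2)^2\rceil.$$

**Smoothing.** Fix $h\in\mathcal H$. Let $\bar h=U_\rho h$, and let $P$ be the part of $\bar h$ of degree at most $k$. Since $|\nabla h|\le1$, (G1) gives $\sum_jj\|h_j\|_2^2\le1$. Using $(1-\rho^j)^2\le j(1-\rho)$ and $j\rho^j\le1/(1-\rho)$, we obtain
$$\|h-\bar h\|_2\le\epsilon,\qquad\|\bar h-P\|_2\le\epsilon,\qquad\mathbb E|\nabla^2\bar h|^2\le\epsilon^{-2}.\tag{3}$$

**Sections.** For $\mathbf y=(y_1,\dots,y_M)\in(\mathbb R^N)^M$ let $s(\mathbf y)=M^{-1/2}\sum_jy_j$. The map $s$ sends the standard Gaussian law to the standard Gaussian law. Fix a block $j$ and the values of the other blocks, and put $z=M^{-1/2}\sum_{i\ne j}y_i$. The corresponding section of $\bar h\circ s$ is
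$$F_z^*(y)=\bar h(z+y/\sqrt M).$$
Its affine projection $\ell_z^*$ has constant term in $[0,1]$ and slope
$$\mathbb E\nabla F_z^*=\frac{\rho}{\sqrt M}\,\mathbb E\nabla h(\rho z+\tau g),\qquad\tau^2=1-\rho^2+\rho^2/M.$$
Therefore $\ell_z^*$ lies in the set $\mathcal C_z$ that Lemma 2 associates with the seminorm $u\mapsto\mathbb E\|u\|_{\rho z+\tau g}$. This seminorm has Gaussian mean at most $w$ and does not depend on $h$. It is continuous in $z$, so the minimizers below are measurable.

By (G1), $\|F_z^*-\ell_z^*\|_2^2\le\frac12\mathbb E|\nabla^2F_z^*|^2$. Averaging over the other blocks and using (3),
$$\mathbb E_z\|F_z^*-\ell_z^*\|_2^2\le\frac1{2M^2\epsilon^2}\le\frac{\epsilon^2}M.\tag{4}$$

**Decoding.** Draw independent samples $S_1,\dots,S_M$, each consisting of $m$ independent standard Gaussian vectors. Let $F_0(\mathbf y)$ be $[P(s(\mathbf y))]$ rounded down to a multiple of $\epsilon$. By (3), $\|F_0-\bar h\circ s\|_2\le2\epsilon$.

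Define $F_j$ from $F_{j-1}$ as follows. For each value of the blocks other than $j$, apply (2) to the section of $F_{j-1}$ along block $j$, with the sample $S_j$ and the set $\mathcal C_z$. The section of $F_j$ is the resulting function $[\hat\ell]$.

The function $F_{j-1}$ is independent of $S_j$. We may therefore apply Lemma 2 to every section and integrate over the other blocks. By (4) and the choice of $m$,
$$\mathbb E\|F_j-\bar h\circ s\|_2^2\le\mathbb E\|F_{j-1}-\bar h\circ s\|_2^2+2\epsilon^2/M.$$
Hence $\mathbb E\|F_M-\bar h\circ s\|_2^2\le6\epsilon^2$. By Markov's inequality and (3), with probability at least $1/2$ over the samples,
$$\|F_M-h\circ s\|_2\le(\sqrt{12}+1)\epsilon<5\epsilon.\tag{5}$$

**Counting.** Fix the samples. By induction on $j$, the value $F_j(\mathbf y)$ depends on $h$ only through the values of $F_0$ on
$$S_1\times\dots\times S_j\times\{y_{j+1}\}\times\dots\times\{y_M\}.$$
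So the whole function $F_M$ is determined by the values of $F_0$ on the grid $S_1\times\dots\times S_M$.

The map $s$ sends this grid into the span of the samples, which has dimension at most $Mm$. The polynomials of degree at most $k$ on that span form a linear space of dimension $d_0\le(Mm+1)^k$. The values of $F_0$ on the grid are determined by which of at most $m^M/\epsilon$ inequalities $P(s(\mathbf y))\ge i\epsilon$ hold. By the Sauer–Shelah lemma, $K$ half-spaces in $\mathbb R^{d_0}$ produce at most $(K+1)^{d_0}$ membership patterns. As $h$ ranges over $\mathcal H$, there are therefore at most
$$K_0=(1+m^M/\epsilon)^{(Mm+1)^k}$$
different functions $F_M$.

Consider a finite subset of $\mathcal H$ with pairwise distances at least $10\epsilon$. For some choice of the samples, (5) holds for at least half of its members. Those members have distinct functions $F_M$, so the subset has at most $2K_0$ members. A maximal such subset is a $10\epsilon$-net, and $\log(2K_0)\le(w/\epsilon)^{C/\epsilon^2}$. Replacing $\epsilon$ by $\epsilon/10$ proves the first claim.

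**Admissible laws.** Let $\|u\|_z=\max_i|\langle\nabla\phi_i(z),u\rangle|$ where all $\phi_i$ are differentiable, and $\|u\|_z=0$ on the remaining null set. By (G3) we may take $w=\sqrt{2\log(2D)}$. For $f\in\mathrm{Lip}$, difference quotients show that $h=f\circ\phi$ satisfies $|\langle\nabla h(z),u\rangle|\le\|u\|_z$ wherever $h$ and all $\phi_i$ are differentiable. This proves (1). ∎

## Appendix B: Proof of Theorem 2(i)

We prove a stronger statement, which Appendix C also uses: noisy copies of the selected types suffice.

**Lemma 3.** *Let $Z\sim N(0,\Sigma)$ have unit variances, let $F\in\mathrm{Lip}$, and let $\epsilon,J$ be as in Theorem 2. There is a tuple $I=(i_1,\dots,i_J)$ such that $Y=Z_I+\xi$ satisfies $\|F(Z)-\mathbb E[F(Z)\mid Y]\|_2\le\epsilon$.*

*Proof.* Write $Z_i=\langle v_i,g\rangle$ with unit vectors $v_i\in\mathbb R^N$, and put $h(g)=F(Z)$. Then $\langle\nabla h,u\rangle\le\max_i|\langle v_i,u\rangle|$ almost everywhere. Let $P$ be the part of $h$ of degree at most $k=\lfloor4/\epsilon^2\rfloor$. By (G1), $\|h-P\|_2\le\epsilon/2$.

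For a probability vector $\lambda$ on the types, let $S_\lambda=\sum_i\lambda_iv_iv_i^\top+J^{-1}\mathrm{Id}$. Choose $\lambda$ to minimize
$$\Psi=\mathbb E\langle\nabla P,S_\lambda^{-1}\nabla P\rangle,$$
and put $Q=S_\lambda^{-1}\nabla P$. Then
$$\Psi=\sum_i\lambda_i\mathbb E\langle v_i,Q\rangle^2+J^{-1}\mathbb E|Q|^2.\tag{6}$$
The derivative of $\Psi$ in $\lambda_i$ is $-\mathbb E\langle v_i,Q\rangle^2$. Optimality on the simplex therefore gives, for every $i$,
$$\mathbb E\langle v_i,Q\rangle^2\le\sum_j\lambda_j\mathbb E\langle v_j,Q\rangle^2\le\Psi.$$
The entries of $Q$ are polynomials of degree at most $k-1$. By (G1), and by (G2) with $r=1+\log D$,
$$\Psi=\mathbb E\langle\nabla h,Q\rangle\le\mathbb E\max_i|\langle v_i,Q\rangle|\le D^{1/r}(r-1)^{k/2}\sqrt\Psi.$$
Hence $\Psi\le e^2(\log D)^k$.

Draw $i_1,\dots,i_J$ independently from $\lambda$. Let $E\subset\mathbb R^{N+J}$ be the span of the vectors $(v_{i_j},e_j)$, where $e_j$ is the standard basis of $\mathbb R^J$. The vector
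$$W=\frac1J\sum_j\langle v_{i_j},Q\rangle(v_{i_j},e_j)$$
lies in $E$. For fixed $g$, its first component has mean $\nabla P-Q/J$. The variance of that component and the mean square of the second component are each at most $J^{-1}\sum_i\lambda_i\langle v_i,Q\rangle^2$. By (6),
$$\mathbb E|(\nabla P,0)-W|^2\le2\Psi/J\le\epsilon^2/4.$$
Fix a tuple for which this bound holds with the expectation taken over $g$ alone.

Conditioning on $Y$ is the same as conditioning on the projection of $(g,\xi)$ onto $E$. The Gaussian Poincaré inequality on $E^\perp$, which follows from (G1), gives
$$\|P-\mathbb E[P\mid Y]\|_2^2\le\mathbb E\,\mathrm{dist}\big((\nabla P,0),E\big)^2\le\epsilon^2/4.$$
So $h$ is within $\epsilon$ of a function of $Y$. ∎

Apply the lemma to $F(z)=f(\Phi(z_1),\dots,\Phi(z_D))$, and let $\mathcal R$ be the set of entries of $I$. The vector $Y$ is a function of $x_{\mathcal R}$ and the independent noise $\xi$, so conditioning on $x_{\mathcal R}$ is at least as accurate. ∎

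## Appendix C: Proofs of Theorems 3 and 4

### A. The online part

Suppose that $\log|\mathcal G|\le\sqrt T$ and that each $\mu(a,\cdot)/L$ is within $\epsilon'$ of some $f_a\in\mathcal G$ in $L^2(\nu)$. The policy $\pi^*=\arg\max_af_a$ loses at most $2\max_a|\mu(a,x)-Lf_a(x)|$ at $x$. By Cauchy–Schwarz and domination, its expected total loss is at most $2L\sqrt{A\kappa}\,\epsilon'T$.

Given the past and $x_t$, the estimate $\hat\ell_t(\pi)\ge0$ has mean $1-\mu(\pi(x_t),x_t)$ and second moment at most $A/q$. The standard second-order bound for exponential weights shows that the policies $\pi_t$ lose at most
$$\frac{\log|\Pi|}\eta+\frac{\eta TA}{2q}\le2AT^{5/6}$$
against $\pi^*$ in expectation. Thus
$$\mathbb E\sum_t\Big(\max_a\mu(a,x_t)-\mu(\pi_t(x_t),x_t)\Big)\le2L\sqrt{A\kappa}\,\epsilon'T+2AT^{5/6}.\tag{7}$$
Exploration adds at most $(1+c_O)T^{5/6}$.

Set $\epsilon=C_1\delta_T$ for a large absolute constant $C_1$. If $\epsilon>1/2$, the claimed bound is trivial. Otherwise $\log(\epsilon^{-1}\log D)\le2\log\log(DT)$. For any given $C$, a large enough $C_1$ then ensures
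$$(\epsilon^{-1}\log D)^{C/\epsilon^2}\le\sqrt T.\tag{8}$$
The net in (1), together with (7), proves Theorem 3(a).

### B. An unknown Gaussian copula

The learner computes $Z_i=\Phi^{-1}(x_i)$ for the first $\lceil\sqrt T\rceil$ contexts and forms their empirical second-moment matrix $\hat\Sigma\succeq0$. Let $J$ be as in Theorem 2, and let $\zeta=\epsilon^2/J^2$. By Bernstein's inequality and (8),
$$\mathbb P\big(\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|>\zeta\big)\le2D^2e^{-c\zeta^2\sqrt T}\le\epsilon.$$
This event contributes at most $\epsilon T$ to (7), so we work on its complement.

For each tuple $I$ of $J$ types put $\Gamma=\Sigma_{II}+\mathrm{Id}$ and $B=\Sigma_{\cdot I}\Gamma^{-1}$. Define $\hat\Gamma,\hat B$ in the same way from $\hat\Sigma$. If $\hat Y\sim N(0,\hat\Gamma)$, then $\hat B\hat Y$ has covariance at most $\hat\Sigma$, so its variances are at most 2. Theorem 1, applied to the functions divided by $\sqrt2$, gives an $\epsilon$-net $\mathcal G_I$ of $\mathrm{Lip}$ under this known law. Take
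$$\mathcal G=\big\{x\mapsto\mathbb E_\xi\,G(\hat B(Z_I+\xi)):\ I\in\{1,\dots,D\}^J,\ G\in\mathcal G_I\big\}.$$
By (8), $\log|\mathcal G|\le J\log D+\max_I\log|\mathcal G_I|\le\sqrt T$.

Given $F\in\mathrm{Lip}$, take $I$ and $Y$ from Lemma 3. The vector $Z-BY$ is independent of $Y$. Hence $\mathbb E[F(Z)\mid Y]=F'(BY)$, where $F'\in\mathrm{Lip}$ is an average of translates of $F$. There are three errors to bound.

- By Lemma 3, $\|F(Z)-F'(BY)\|_2\le\epsilon$.
- Since $\Gamma,\hat\Gamma\succeq\mathrm{Id}$ and $|\Gamma-\hat\Gamma|\le J\zeta$, each row of $B-\hat B$ has norm at most $2J^{3/2}\zeta$. As $\mathbb E|Y|^2=2J$, we get $\|F'(BY)-F'(\hat BY)\|_2\le3J^2\zeta\le2\epsilon$.
- The Kullback–Leibler divergence of the law of $\hat Y$ from that of $Y$ is at most $(J\zeta)^2/2$. By Pinsker's inequality their total variation distance is at most $\epsilon^2$. So some $G\in\mathcal G_I$ has $\|F'(\hat BY)-G(\hat BY)\|_2^2\le2\epsilon^2$.

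The total is at most $5\epsilon$, and averaging over $\xi$ cannot increase it. The later contexts are independent of $\mathcal G$, so (7) applies to them with $\epsilon'=5\epsilon$. The initial rounds cost at most $\lceil\sqrt T\rceil$. This proves Theorem 3(b). ∎

### C. Any unknown admissible law

Let $\epsilon=C_1\delta_n$, which we may assume is at most $1/2$. On $[0,1]^D$ the class $\mathrm{Lip}$ is totally bounded in the uniform norm. By Hoeffding's inequality there is a number $T_1$, depending only on $D$ and $\epsilon$, with the following property. With probability at least $1-\epsilon$, all squared distances within $\mathrm{Lip}$ under the empirical law of $T_1$ contexts are within $\epsilon^2$ of their values under $\nu$.

The learner watches $T_1$ contexts and takes a smallest $\sqrt2\epsilon$-net $\mathcal G$ for their empirical law. On the event above, $\mathcal G$ is no larger than the net in (1), and it is a $2\epsilon$-net under $\nu$. The learner runs LEAN for $n$ rounds. It then picks one of $\pi_1,\dots,\pi_n$ uniformly and follows it forever without observing rewards. Its expected loss in each later round is at most $\epsilon$ plus $1/n$ times the bound (7) for horizon $n$. This proves Theorem 4. ∎

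## Appendix D: Proofs of Theorems 5 and 2(ii)

### A. Preliminaries

Let $N\ge10$, $\hat g=g/|g|$ and $\mathcal S=\{g\in\mathbb R^N:\sqrt N/2\le|g|\le2\sqrt N\}$. The event $g\in\mathcal S$ has probability at least $1/2$ and is independent of $\hat g$.

**Lemma 4.** *There are an absolute constant $c_0\in(0,1]$ and a set $\mathcal V$ of at most $e^{7N}$ unit vectors such that, for all $g,g'\in\mathcal S$ at angle $\theta$,*
$$\max_{v\in\mathcal V}|\Phi(\langle v,g\rangle)-\Phi(\langle v,g'\rangle)|\ge c_0\min\{1,\sqrt N\theta\}.$$

*Proof.* Take a $1/8$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le17^N$. Let $\mathcal V$ consist of the normalized vectors $a+tb$, where $a,b\in\mathcal N$ and $t\in[-1/4,1/4]$ is a multiple of $1/N$.

If $\theta\ge3\pi/4$, a net point $v$ within $1/8$ of $\hat g$ has $\langle v,g\rangle\ge1$ and $\langle v,g'\rangle\le0$, which suffices.

Otherwise write $g'=\lambda g+|g'|\sin\theta\;u$ with a unit vector $u\perp g$. Choose $a,b\in\mathcal N$ within $1/8$ of $u$ and $\hat g$ respectively. The function $t\mapsto\langle a+tb,g\rangle$ has slope in $(0,2\sqrt N]$ and a zero in $[-1/7,1/7]$. Round this zero up or down to a multiple $t$ of $1/N$, so that $(\lambda-1)\langle a+tb,g\rangle\ge0$. The resulting $v\in\mathcal V$ has $|\langle v,g\rangle|\le1$ and $\langle v,u\rangle\ge1/2$. Therefore
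$$\langle v,g'\rangle-\langle v,g\rangle\ge\tfrac14\sqrt N\sin\theta\ge c\sqrt N\theta.$$
The claim follows because $\Phi'$ is bounded below on $[-1,2]$. ∎

Let $k\ge4$ be even, and let $\omega$ be a standard Gaussian vector in $(\mathbb R^N)^{\otimes k}$. For a unit vector $u$, let $p_\omega(u)=\langle\omega,u^{\otimes k}\rangle$, and let $b=b(u,\xi)$ be the direction of $u+\xi/\sqrt{kN}$. With $\chi=2\Phi-1$, define
$$H_\omega(u)=\mathbb E_\xi\,\chi\big(p_\omega(b(u,\xi))\big)\in[-1,1].$$
The total variation distance between two shifted Gaussians gives
$$|H_\omega(u)-H_\omega(u')|\le\sqrt{kN}\,|u-u'|.\tag{9}$$
Also $1-\langle u,b\rangle^2=\mathrm{dist}(u,\mathbb Rb)^2\le|\xi|^2/(kN)$. Gaussian integration by parts and Jensen's inequality give
$$\mathbb E_\omega[H_\omega(u)p_\omega(u)]=\frac{\mathbb E\langle u,b\rangle^k}{\sqrt\pi}\ge\frac{(1-1/k)^{k/2}}{\sqrt\pi}\ge\frac14.\tag{10}$$
Hence $\mathbb E_\omega|H_\omega(u)|\ge\mathbb E_\omega H_\omega(u)^2\ge1/16$. Finally, for independent uniform unit vectors $u,u'$, put
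$$\beta^2=\mathbb E\langle u,u'\rangle^k=\prod_{j=0}^{k/2-1}\frac{2j+1}{N+2j}\le\min\Big\{\Big(\frac kN\Big)^{k/2},\Big(1+\frac kN\Big)^{-(N-1)/2}\Big\}.\tag{11}$$
The second bound follows by writing each factor as $1-\frac{N-1}{N+2j}$ and using $1-x\le e^{-x}$.

### B. Proof of Theorem 5

Let $N=\lfloor(\log D)/7\rfloor$. The types are $\Phi(\langle v,g\rangle)$ for $v\in\mathcal V$, repeated if necessary to make $D$ types. Put $\Delta=c_0/(2\sqrt k)$. For $g\in\mathcal S$, give the actions $\pm1$ the means $\frac12\pm\Delta H_\omega(\hat g)$. By (9), for $g,g'\in\mathcal S$ at angle $\theta$,
$$\Delta|H_\omega(\hat g)-H_\omega(\hat g')|\le\tfrac{c_0}2\min\{1,\sqrt N\theta\}.$$
By Lemma 4 the means are well-defined $\frac12$-Lipschitz functions of the context, and we extend them to members of $\mathrm{Lip}$. Rewards are Bernoulli. Any further actions have reward zero and are recorded as $\alpha_t=0$. The regret in round $t$ is at least
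$$\Delta\,\mathbf 1\{g_t\in\mathcal S\}\big(|H_\omega(\hat g_t)|-\alpha_tH_\omega(\hat g_t)\big).$$

For a fixed function $\psi$ with $|\psi|\le1$, consider the map $\omega\mapsto\mathbb E_g[\psi(g)H_\omega(\hat g)]$. It is odd, hence centered. Its gradient is $\mathbb E[\psi(g)\chi'(p_\omega(b))\,b^{\otimes k}]$, where $b$ is uniform on the sphere. Since $|\chi'|\le1$ and $k$ is even, the gradient has squared norm at most $\beta^2$.

Condition on the learner's random seed and the earlier contexts, which are independent of $\omega$. The learner has seen at most $n$ reward bits, so its decision rule in round $t$ is one of at most $2^n$ fixed functions of $g_t$. By (G3), its expected regret in this round, averaged over $\omega$, is at least
$$\Delta\big(1/32-\beta\sqrt{2n}\big).$$
This is at least $\Delta/64$ if $\beta^2\le e^{-\Lambda}$, where $\Lambda=\log(2^{13}n)$.

It remains to choose $k$. For $D\ge n\ge C$ we have $N/\Lambda\ge\log D/(8\log n)\ge1/8$.

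- If $N/\Lambda\ge e^4$, let $k$ be the least even integer that is at least $\max\{4,2\Lambda/\log(N/\Lambda)\}$. Then $k\le\Lambda$, and the first bound in (11) gives $\beta^2\le e^{-\Lambda}$.
- Otherwise let $k$ be $N$ times a sufficiently large even absolute constant, and use the second bound in (11).

In both cases $k\le C\max\{1,\log n/\log(2\log D/\log n)\}$. Summing over $t$ and fixing a suitable $\omega$ completes the proof. ∎

### C. Proof of Theorem 2(ii)

We now make $\omega$ part of the latent vector. Let $\mathcal B$ be a $1/(3\sqrt k)$-net of the sphere with $|\mathcal B|\le(7\sqrt k)^N$. The types are $\Phi(\langle v,g\rangle)$ for $v\in\mathcal V$, together with $x_b=\Phi(p_\omega(b))$ for $b\in\mathcal B$. Their law is a Gaussian copula.

In the definition of $H$, replace $b(u,\xi)$ by its nearest point in $\mathcal B$. Then (9) still holds. Moreover $\mathbb E\,\mathrm{dist}(u,\mathbb Rb)^2\le2/k$, so (10) holds with final bound $1/8$. Now $H_\omega(\hat g)$ is a convex combination of the numbers $2x_b-1$, with weights that depend only on $\hat g$. On $\{g\in\mathcal S\}$, the function $f=\frac12+\Delta H_\omega(\hat g)$ therefore has Lipschitz constant at most $\frac12+2\Delta\le1$ in the context. Extend it to a member of $\mathrm{Lip}$.

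Take any $J$ types. Let $\mathsf P$ be the projection onto the span of the tensors $b^{\otimes k}$ for which $x_b$ is among them. The variable
$$X=\mathbf 1\{g\in\mathcal S\}\,\langle\omega-\mathsf P\omega,\hat g^{\otimes k}\rangle$$
has $\|X\|_2\le1$. It is orthogonal to every function of $(g,\mathsf P\omega)$, and hence to every function of the chosen types. By Cauchy–Schwarz for the Frobenius inner product,
$$\mathbb E|\mathsf P\hat g^{\otimes k}|^2\le\sqrt J\,\big(\mathbb E\langle u,u'\rangle^{2k}\big)^{1/2}\le\sqrt J\beta.$$
If $J\beta^2\le2^{-16}$, it follows that
$$\mathbb E[fX]\ge\frac\Delta2\Big(\frac18-\frac1{16}\Big)=\frac\Delta{32}.$$
So $f$ is at distance at least $\Delta/32$ from every function of these types.

Choose the largest even $k$ with $\Delta/32>\epsilon$. In the stated range of $\epsilon$ we have $k\ge\max\{4,c/\epsilon^2\}$ and $k\le\sqrt{\log D}$, and $D$ is large. Taking $N=\lfloor c\log D/\log k\rfloor$ keeps the number of types at most $D$ and gives $N/k\ge(\log D)^{1/4}$. By (11), more than $2^{-16}(\log D)^{k/8}\ge(\log D)^{c/\epsilon^2}$ types are required. ∎
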